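# DEMOTION NEEDS ONE METER PER ITEM: EXACT COMPETITIVE RATIOS FOR MEMORY CONSOLIDATION UNDER CROWDING

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent pays rent for items it keeps in memory, and pays for crowding among the items it promotes into its weights. Anonymous (2027) showed that, when crowding is charged per query, a bounded competitive ratio requires demotion. Their deterministic guarantee is exponential in the number of items $N$. They asked whether the exponential is necessary and whether a policy with little memory can be competitive. We answer both questions. For pairwise crowding, and for the exact multi-class error of any classifier with fixed class scores, the optimal deterministic ratio is **exactly 5, for every $N\ge2$**. A policy with one meter per item attains it. More generally, for every nonzero monotone crowding system we determine the optimal ratio, in the worst case over rents and prices, as the reciprocal of the value of an explicit finite game. This ratio lies between $5$ and $2N+1$, and its largest value under subadditive crowding is $(1+o(1))\ln N/\ln\ln N$. Finally, suppose that additive constants are forbidden and that demotion can cost $\kappa$ times as much as promotion. Then the optimal ratio for a fixed-score classifier is $\Theta(1+\sqrt\kappa)$, with or without randomization.

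## 1 Introduction

An agent that can take an item back out of its weights has to decide when to do so. If it acts early, it may soon pay to write the same item again. If it acts late, the item keeps causing errors on its neighbors' queries. The errors also belong to no single item, since removing either of two confused classes would end the confusion.

Anonymous (2027), cited below as PRB, modeled this decision as a rent-or-buy problem. Under *flow accounting*, where crowding is paid on each query, they proved that policies without demotion have unbounded competitive ratio (their Theorem 2). They then restored a bound by running the work-function algorithm on all $2^N$ subsets of items (their Theorem 3). Its ratio is

$$2(2^{N+1}-1)\max(1,\kappa),$$

where $\kappa$ is the largest ratio of an item's demotion price to its promotion price. Randomization gives $O(N^2)\max(1,\kappa)$, still with $2^N$ states (their Remark 4). They also tested a simple meter rule and exhibited streams that defeat it.

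We show that a different meter rule is optimal. It charges each error twice: once to the class that was queried, and once more, in total, to the classes that were predicted in its place. It also lets the meters run continuously within a query, so that one expensive query cannot overshoot them.

Meters, double charging and continuous-time simulation are established tools, credited in Section 2. The new ingredient is an inequality describing when a division of blame is good enough. If the inequality can be satisfied, it gives a policy. If it cannot, its dual gives an adversary against every deterministic policy, with no loss between the two. We make three contributions (Table 1).

1. *The exact ratio* (Section 4). Each crowding system $g$ has an index $\Gamma(g)$. The meter policy is $\Gamma(g)$-competitive for all rents and prices, and no smaller number has this property for any deterministic policy.
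2. *The values* (Section 5). The index is 5 for all nonzero fractionally subadditive crowding, including PRB's pairwise model and their Gaussian head. We also find its extreme values for three other classes.
3. *The cost of undoing* (Section 6). Demotion prices affect only our additive constant. When that constant must be zero, the ratio grows as $\sqrt\kappa$. This interpolates between PRB's guarantee and their impossibility theorem.

**Table 1: Competitive ratios under flow accounting.** Every entry in the last column is tight for its class, in the worst case over rents and prices. PRB write their proof for pairwise crowding, but it applies unchanged to the first four rows.

| Crowding | PRB, deterministic | This paper |
|---|---|---|
| Pairwise, fixed-score head, or submodular | $2(2^{N+1}-1)\max(1,\kappa)$ | $5$ |
| Interactions among at most $h$ items | same | $2h+1$ |
| Subadditive | same | $(1+o(1))\ln N/\ln\ln N$ |
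| Arbitrary monotone | same | $2N+1$ |
| First row, no additive constant | not given | $\Theta(1+\sqrt\kappa)$ |

## 2 Related work

**Online algorithms.** The problem is a task system in the sense of Borodin et al. (1992). We borrow their passage from continuous to discrete time, and their adversary that always penalizes the policy's current state. Bounding the optimum by an average of offline schedules follows Manasse et al. (1990). Counters that trigger a move at break-even go back to Karlin et al. (1988) and Black & Sleator (1989). Charging every party to a conflict in full is the vertex-cover idea of Bar-Yehuda & Even (1981). Koufogiannakis & Young (2013) extended it to online covering, and Azar et al. (2020) used it in a 3-competitive counter algorithm for vertex cover with delay.

**Covering with switching costs.** The closest integral result we know is that of Albers & Quedenfeld (2021) on data centers with $d$ server types. They obtain ratio $2d+1$, or $2d+1+\varepsilon$ for time-dependent costs, against a lower bound of $2d$. An active server there resembles an unpromoted item here. Their costs have a specific load-dispatch form and their algorithm solves an offline problem at each step, but their result anticipates the value $2N+1$ at the top of our range.

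Buchbinder et al. (2014) and Bhattacharya et al. (2023) give logarithmic ratios for *fractional* covering with movement costs. Pairwise crowding has a relaxation with three variables per constraint, so rounding such algorithms is a plausible route to some constant in that case. We use no rounding, and we obtain the exact ratio for each crowding system.

**Set functions.** Fractionally subadditive functions and their supporting prices come from combinatorial auctions (Lehmann et al., 2006; Feige, 2009). Set-cover numbers are the standard examples separating them from subadditive functions, and we use one in Theorem 4(d).

**Memory systems.** The model, the open questions and the two-stage flood used in Section 6 are due to PRB. We know of no subsequent improvement to their bounds.

## 3 The model: rent, crowding and blame

There are $N\ge2$ items. Item $i$ has rent $r_i>0$, promotion price $C_i>0$ and demotion price $c_i\ge0$. Write
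$$D_i=C_i+c_i,\qquad \kappa=\max_i c_i/C_i .$$
A *configuration* $S\subseteq[N]$ is the set of items in the weights.

A *crowding system* is a family of nondecreasing functions $g_q:2^{[N]}\to\mathbb R_{\ge0}$ with $g_q(\{q\})=0$ and with $g_q(S)=0$ whenever $q\notin S$. For $q\in S$, the value $g_q(S)$ is PRB's $\ell\,\Delta E_q(S)$. Their pairwise model is $g_q(S)=\sum_{k\in S\setminus\{q\}}\varphi_{qk}$. We assume throughout that some $g_q$ is nonzero, since otherwise the items are independent ski-rental problems.

A policy starts at $S_0=\emptyset$. In round $t$ it sees a query $q_t$, chooses $S_t$, and pays
$$\underbrace{\sum_{i\in S_t\setminus S_{t-1}}C_i+\sum_{i\in S_{t-1}\setminus S_t}c_i}_{\text{movement}}\;+\;\underbrace{r_{q_t}\mathbf 1[q_t\notin S_t]+g_{q_t}(S_t)}_{\text{service}}.$$
Costs are not discounted. OPT is the least cost of a schedule that starts at $\emptyset$, knows the stream, and may demote. A policy is *$R$-competitive* if its cost is at most $R\cdot\mathrm{OPT}+c_0$, with $c_0$ independent of the stream. It is *strictly* $R$-competitive if $c_0=0$. These are the conventions of PRB's Theorem 3.

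**Blame.** For a vector $b$, write $b(A)=\sum_{i\in A}b_i$.

**Definition (Valid blame and the crowding index).** Let $q\in W\subseteq[N]$. A vector $b\in\mathbb R_{\ge0}^W$ is *$R$-valid at $(q,W)$* if
$$g_q(W)+2\,b(W)\;\le\;R\,\big(g_q(S)+b(W\setminus S)\big)\qquad\text{for all }S\subseteq W.\tag{1}$$
An *$R$-valid blame rule* assigns such a vector $b^{q,W}$ to every pair $(q,W)$ with $q\in W$. The *crowding index* $\Gamma(g)$ is the least $R$ for which such a rule exists.

By monotonicity, (1) then holds for every $S\subseteq[N]$: apply it to $S\cap W$. When $g_q(W)=0$ we take $b=0$.

The left side of (1) is the policy's bill. It pays the crowding, and each unit of blame accounts for one unit of rent and one of movement. The bracket on the right is the bill of a competitor in configuration $S$. It pays its own crowding, and we will show that it can be charged for the blame on the items it does not hold.

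**Lemma 1 (The index is the reciprocal of a game value).** *For $g_q(W)>0$, let*
$$\delta(q,W)=\min_{\mu}\ \max\Big\{\frac{\mathbb E_{S\sim\mu}\,g_q(S)}{g_q(W)},\ \ \frac12\max_{i\in W}\Pr_{S\sim\mu}[i\notin S]\Big\},\tag{2}$$
*where $\mu$ ranges over distributions on subsets of $W$. Then $\delta(q,W)>0$, and an $R$-valid vector at $(q,W)$ exists if and only if $R\ge1/\delta(q,W)$. Hence*
$$\Gamma(g)=\max_{(q,W):\,g_q(W)>0}\ \frac1{\delta(q,W)}.$$

So the index is large when a random deletion that rarely touches any given item removes almost all the crowding. The proof is in Appendix A.

## 4 The exact ratio: what meters can guarantee

**The meter policy.** Fix a blame rule. The policy keeps a virtual configuration $V$, initially empty, and a meter $z_i\in[0,D_i]$ for each item, initially $0$. On a query $q$ it runs the following process for one unit of simulated time.

- While $q\notin V$, the meter $z_q$ rises at rate $r_q$. When it reaches $D_q$, item $q$ joins $V$.
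- While $q\in V$, the meter of each $i\in V$ falls at rate $b^{q,V}_i$. Every item whose meter reaches $0$ leaves $V$.

All other meters stay still. Among the configurations that $V$ occupied for positive time during this unit, the policy moves to one with the least service cost for $q$, and answers there. The next simulation resumes from the final $V$ and $z$.

**Theorem 2 (Meters attain the index).** *With an $R$-valid blame rule, $R\ge2$, the meter policy satisfies*
$$\mathrm{cost}\;\le\;R\cdot\mathrm{OPT}+\sum_i\big(c_i-(R-2)C_i\big)^+$$
*for all rents, prices and streams. In particular, with an optimal rule it is $\Gamma(g)$-competitive, and strictly so when $\kappa\le\Gamma(g)-2$.*

In plain terms, the number of items enters the ratio only through the index, and the prices do not enter it at all. The condition $R\ge2$ is automatic, since $\Gamma(g)\ge5$ by Theorem 4(c). The proof (Appendix B) also allows rents and crowding functions to change from round to round, provided they are revealed with the query and each round's blame is $R$-valid.

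Between queries the policy stores $N$ numbers and $2N$ bits. Over $T$ queries it needs at most $2T$ evaluations of crowding and blame, plus $O(NT)$ arithmetic operations (Appendix B.4).

**Theorem 3 (No deterministic policy beats the index).** *For every crowding system $g$ and every $R<\Gamma(g)$, there are rents and prices, constant over time, for which no deterministic policy is $R$-competitive. The ratios $c_i/C_i$ may be prescribed arbitrarily. In particular, demotion may be free.*

In plain terms, the lower bound needs no specially built crowding function. It applies to whichever one is given, and to policies with unlimited memory and computation (Appendix C). Together, Theorems 2 and 3 identify $\Gamma(g)$ as the optimal deterministic ratio of $g$ in the worst case over rents and prices.

## 5 Evaluating the index: five for a classifier

For $U\subseteq[N]\setminus\{q\}$, let $f_q(U)=g_q(U\cup\{q\})$ be the crowding that the neighbors $U$ cause $q$. Call $g$ *subadditive* if every $f_q$ is subadditive. Call it *fractionally subadditive* if every $f_q$ is a maximum of nonnegative additive functions. This second class contains pairwise crowding and all monotone submodular $f_q$ (Lehmann et al., 2006). Say that $g$ has *order $h$* if
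$$g_q(S)=\sum_{A:\ q\in A\subseteq S,\ 2\le|A|\le h}w_{q,A}\qquad\text{with all }w_{q,A}\ge0 .$$

**Theorem 4 (Values of the index).**

*(a) If $g$ is fractionally subadditive, then $\Gamma(g)=5$.*

*(b) If $g$ has order $h$, then $\Gamma(g)\le2h+1$. Equality holds if all nonzero weights are on sets of size $h$.*

*(c) Every $g$ satisfies $5\le\Gamma(g)\le2N+1$, and both ends are attained.*

*(d) The largest index of a subadditive system on $N$ items is $(1+o(1))\ln N/\ln\ln N$.*

Part (a) covers multi-class error exactly, without a pairwise approximation. A *fixed-score head* has a score $h_k(x)$ for each class $k$. On configuration $S$ it predicts the class in $S$ with the highest score, breaking ties by a fixed order. The inputs of each class may follow any distribution. For $q\in S$, let $g_q(S)$ be $\ell$ times the error probability on class $q$. PRB's Gaussian head, with infinite data and balanced priors, is the case $h_k(x)=\mu_k^\top\Sigma^{-1}x-\frac12\mu_k^\top\Sigma^{-1}\mu_k$.

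**Corollary 5 (The confusion matrix is an optimal blame rule).** *For a fixed-score head, use*
$$b_q=g_q(W),\qquad b_k=\ell\,\Pr[\text{the head on }W\text{ predicts }k\mid\text{class }q]\quad(k\in W\setminus\{q\}).$$
*For pairwise crowding, use $b_q=g_q(W)$ and $b_k=\varphi_{qk}$. In both cases the meter policy satisfies*
$$\mathrm{cost}\le5\cdot\mathrm{OPT}+\sum_i(c_i-3C_i)^+ .$$
*For no such crowding system can a deterministic policy guarantee a ratio below 5 for all rents and prices.*

In plain terms, the queried row of the current confusion matrix is all the policy needs to know about the geometry. With free demotion, PRB's factor is 14 at $N=2$ and 4094 at $N=10$. The optimal factor is 5 in both cases. The proofs are in Appendix D.

## 6 The cost of an expensive undo

A policy that cannot demote behaves as if $\kappa=\infty$. Large demotion prices must therefore appear somewhere in any guarantee. Theorem 2 puts them in the additive constant. The next result gives their effect when that constant is forbidden.

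**Theorem 6 (A square-root law for strict ratios).**

*(a) Given an $R$-valid blame rule, the meter policy with suitable initial meter values is strictly $\big(R+1+2\sqrt{R(1+\kappa)}\big)$-competitive.*

*(b) Suppose $g_v(\{v,k\})>0$ for some pair, and let $r_i=C_i=1$ and $c_i=\kappa>0$ for all $i$. Then every policy has strict ratio at least $\sqrt\kappa/2-1$. This includes randomized policies facing streams fixed in advance.*

*Consequently, for every fractionally subadditive $g$, the optimal strict ratio over instances with $c_i\le\kappa C_i$ is $\Theta(1+\sqrt\kappa)$, with absolute constants.*

In plain terms, a promotion that is expensive to reverse should wait. The first purchase comes once the rent paid is of the order of the geometric mean of the promotion price and the round-trip price (Appendix E).

**Conclusion.** Under flow accounting, demotion needs neither an exponential ratio nor exponential memory. One meter per item attains the optimal worst-case ratio of every crowding system, and that ratio is 5 for fixed-score classifiers.

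Three limits remain. Theorem 3 uses very unequal rents and prices, so particular instances may admit smaller ratios. For an arbitrary $g$, the optimal blame vector solves a linear program of exponential size, although the rules behind Theorem 4(a)–(c) are explicit. Finally, we do not determine the optimal randomized ratio when an additive constant is allowed.

## A Proof of the duality lemma

*Proof of Lemma 1.* Write $F=g_q(W)$ and $\delta=\delta(q,W)$. By compactness, some $\mu$ attains the minimum in (2). If its second term is zero, then $S=W$ almost surely and its first term is 1. Hence $\delta>0$.

*Necessity.* Let $b$ be $R$-valid. Averaging (1) over $S\sim\mu$ gives
$$F+2b(W)\le R\big(\delta F+2\delta\,b(W)\big),$$
so $R\ge1/\delta$.

*Sufficiency.* Expression (2) is the value of a finite zero-sum game. The minimizer picks $S\subseteq W$. The maximizer picks either the payoff $g_q(S)/F$ or, for some $i\in W$, the payoff $\frac12\mathbf 1[i\notin S]$. By the minimax theorem, there are $\alpha_0\ge0$ and $\alpha\in\mathbb R^W_{\ge0}$ with $\alpha_0+\alpha(W)=1$ and
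$$\alpha_0\,\frac{g_q(S)}F+\frac12\,\alpha(W\setminus S)\ge\delta\qquad\text{for all }S\subseteq W .$$
Taking $S=W$ shows that $\alpha_0\ge\delta>0$. Put $b_i=F\alpha_i/(2\alpha_0)$, so that $F+2b(W)=F/\alpha_0$. Multiplying the display by $F/\alpha_0$ gives
$$g_q(S)+b(W\setminus S)\ge\delta\big(F+2b(W)\big).$$
Thus $b$ is $R$-valid for every $R\ge1/\delta$. □

## B Proof of the upper bound

For use in Appendix E, we allow initial meters $z_i(0)=D_i-\theta_i$ with $0<\theta_i\le D_i$. The policy of Theorem 2 has $\theta_i=D_i$.

### B.1 The virtual ledger

Fix a stream of length $T\ge1$. Round $t$ occupies the simulated interval $[t-1,t)$. Between two consecutive switches of item $i$, its meter travels a distance $D_i>0$ at bounded speed. So there are finitely many switches, and the process is well defined.

Charge the virtual process $C_i$ when $i$ joins $V$ and $c_i$ when it leaves. Also charge it continuously, at a rate equal to the service cost of the current query in $V$.

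*The real cost is at most the virtual cost.* The real service cost in a round is the minimum of a function whose average over the round is the virtual service cost. The real configurations $S_0,S_1,\dots$ are visited by $V$ in that order. Movement costs satisfy the triangle inequality item by item, so real movement is at most virtual movement.

Fix an optimal schedule $(Y_t)$, and regard it as occupying $Y_t$ during $[t-1,t)$. Set the blame rate of $i$ to zero when $i\notin V$ or the queried item is not in $V$. Define:

- $G$ and $G^*$, the total crowding costs of the virtual process and of the optimum;
- $P_i$ and $P_i^*$, their respective totals of rent and movement for item $i$;
- $B_i$, the integral of the blame rate of $i$;
- $B_i^{\rm out}$, the part of $B_i$ accrued while the optimum does not hold $i$.

Then
$$\mathrm{cost}\le G+\sum_iP_i,\qquad \mathrm{OPT}=G^*+\sum_iP_i^* .\tag{3}$$
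At each moment when the queried item is in $V$, apply (1) with $W=V$ and $S$ the optimum's configuration. At all other moments, virtual crowding and blame are zero. Integrating gives
$$G+2\sum_iB_i\le R\Big(G^*+\sum_iB_i^{\rm out}\Big).\tag{4}$$
By construction, on any time interval,
$$\text{change in }z_i=(\text{virtual rent for }i)-(\text{blame on }i).\tag{5}$$

### B.2 Two facts about one item

Let $m_i=\min\{z_i(T),C_i\}$.

**Lemma 7 (The policy pays twice the blame).** *If $\theta_i=D_i$, then $P_i\le2B_i+z_i(T)+m_i$.*

*Proof.* Write $z=z_i(T)$, and let $n$ be the number of times $i$ leaves $V$. By (5), the virtual rent is $B_i+z$. Each completed stay in $V$ takes the meter from $D_i$ to $0$, and so collects blame exactly $D_i$.

If $i$ ends outside $V$, its movement cost is $nD_i=B_i$. If it ends inside, then $B_i=nD_i+D_i-z$, and its movement cost is
$$nD_i+C_i=B_i+z-c_i .$$
Here $z-c_i\le m_i$, because $c_i\ge0$ and $z\le D_i$. In both cases the movement cost is at most $B_i+m_i$. □

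**Lemma 8 (The optimum pays for blame on the items it omits).** *Always $B_i^{\rm out}\le(D_i/\theta_i)P_i^*$. If $\theta_i=D_i$, then $B_i^{\rm out}+m_i\le P_i^*$.*

*Proof.* Consider the maximal intervals $J=[a,a')$ on which the optimum does not hold $i$. Call such an interval *initial* if $a=0$. Let $n^*$ be the number of non-initial intervals. These correspond one-to-one to the optimum's demotions of $i$, so its movement cost for $i$ is
$$n^*D_i+C_i\,\mathbf 1[i\in Y_T].\tag{6}$$
Let $r^*(J)$ be the rent the optimum pays for $i$ during $J$. It pays on every query to $i$ in $J$, so $r^*(J)$ is at least the virtual rent for $i$ in $J$. By (5), the blame $B_i(J)$ accrued in $J$ satisfies
$$B_i(J)\le r^*(J)+z_i(a)-z_i(a').\tag{7}$$

Suppose $\theta_i=D_i$. Then $z_i(a)=0$ on an initial interval, and $z_i(a)\le D_i$ on the others. If $i\notin Y_T$, the last interval ends at $T$. Summing (7) gives
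$$B_i^{\rm out}\le\sum_Jr^*(J)+n^*D_i-z_i(T)\,\mathbf 1[i\notin Y_T].$$
By (6), the difference $P_i^*-B_i^{\rm out}$ is at least $C_i$ if $i\in Y_T$, and at least $z_i(T)$ otherwise. Both are at least $m_i$.

For general $\theta_i$, each non-initial interval still has $B_i(J)\le r^*(J)+D_i$. On an initial interval, either $B_i(J)=0$ or $i$ joins $V$ during $J$. In the latter case $r^*(J)\ge\theta_i$, and (7) gives
$$B_i(J)\le r^*(J)+D_i-\theta_i\le(D_i/\theta_i)\,r^*(J).$$
Summing, and using (6) and $D_i/\theta_i\ge1$, proves the first claim. □

### B.3 Theorem 2: meters attain the index

*Proof.* Let $e_i=(c_i-(R-2)C_i)^+$. We first check that
$$z_i(T)+m_i\le Rm_i+e_i .$$
If $z_i(T)\le C_i$, the left side is $2m_i\le Rm_i$. Otherwise $m_i=C_i$, and the left side is at most $2C_i+c_i\le RC_i+e_i$.

Now apply (3) and Lemma 7, then (4), then Lemma 8:
$$\begin{aligned}
\mathrm{cost}&\le G+2\sum_iB_i+\sum_i(Rm_i+e_i)\\
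&\le R\Big(G^*+\sum_i\big(B_i^{\rm out}+m_i\big)\Big)+\sum_ie_i\\
&\le R\cdot\mathrm{OPT}+\sum_ie_i .\qquad\square
\end{aligned}$$

### B.4 Running the simulation

During a query to $q$, the set $U=V\setminus\{q\}$ can only shrink. Split the round into *phases* on which $U$ is constant. A phase visits only $U$ and $U\cup\{q\}$, so it needs one crowding value and one blame vector $b$.

A phase ends with the round, or earlier if the time it has spent with $q\in V$ reaches $\min_{i\in U:\,b_i>0}z_i/b_i$. Here the meters are read at the start of the phase, and an empty minimum is infinite. If $b_q=0$, item $q$ switches at most once in the phase. Otherwise, after its first switch, it alternates between stays of length $D_q/b_q$ inside $V$ and $D_q/r_q$ outside. Complete periods can be skipped by division and rounding down. A phase therefore takes $O(N)$ arithmetic operations.

Each phase except the last of its round ends by removing an item other than $q$. The net contribution of $q$ to $|V|$ in a round is at most $+1$, so there are at most $T$ such removals in all. Hence there are at most $2T$ phases.

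## C Proof of the lower bound

*Proof of Theorem 3.* Put $\delta=1/\Gamma(g)$. By Lemma 1, there are a pair $(q,W)$ with $F=g_q(W)>0$ and a distribution $\mu$ on subsets of $W$ such that
$$\mathbb E_\mu\, g_q(S)\le\delta F,\qquad\Pr_\mu[i\notin S]\le2\delta\quad\text{for all }i\in W.\tag{8}$$
We may assume $R>0$. Since $R\delta<1$, we can fix $\varepsilon\in(0,1)$ with $R(\delta+\varepsilon)<1-\varepsilon$.

*(i) Rents and prices.* Let $K=\varepsilon^{-1}\max_{k,S}g_k(S)$. For $k\ne q$, set $r_k=K$ and $D_k=2K/\varepsilon$. For $q$, set
$$r_q=\varepsilon F,\qquad D_q=\frac1\varepsilon\sum_{k\ne q}D_k .$$
Split each $D_i$ into $C_i>0$ and $c_i\ge0$ in the prescribed ratio, and let $D=\sum_iD_i$. Note that $K\le\varepsilon D_i/2$ for every $i$. Note also that a schedule which starts at $\emptyset$ and switches item $i$ exactly $n$ times pays between $(n-1)D_i/2$ and $(n+1)D_i/2$ to move it.

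*(ii) The stream.* Let $A_t$ be the configurations of a deterministic policy. Choose query $t$, and a *nominal cost* $u_t$, from $A_{t-1}$:

| Type | Condition | Query | $u_t$ |
|---|---|---|---|
| I | $q\notin A_{t-1}$ | $q$ | $\varepsilon F$ |
| II | $q\in A_{t-1}$ and $W\not\subseteq A_{t-1}$ | the least $k\in W\setminus A_{t-1}$ | $K$ |
| III | $W\subseteq A_{t-1}$ | $q$ | $F$ |

In every case $\varepsilon F\le u_t\le K$. Run $T$ rounds, let $n_i$ count the policy's switches of item $i$, and put
$$L=\sum_tu_t,\qquad M=\frac12\sum_in_iD_i .$$

*(iii) The policy's cost.* In a round without movement, the policy pays at least $u_t$. For type III this uses monotonicity. There are at most $\sum_in_i$ other rounds, and their nominal costs total at most $K\sum_in_i\le\varepsilon M$. Movement costs at least $M-D/2$. Therefore
$$\mathrm{cost}\ge(1-\varepsilon)(L+M)-D/2.\tag{9}$$

*(iv) A random competitor.* Draw $S\sim\mu$ and an independent fair coin, once for the whole stream. Define
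$$X_t=\begin{cases}S&\text{on heads},\\ S\cup(W\setminus A_{t-1})&\text{on tails},\end{cases}\qquad Y_t=\begin{cases}X_t\cap\{q\}&\text{in rounds of type I},\\ X_t&\text{otherwise}.\end{cases}$$
The competitor follows $Y_1,\dots,Y_T$ from $Y_0=\emptyset$.

*(v) Its service cost.* In a round of type I or II, the queried item $i$ lies in $W\setminus A_{t-1}$ and has rent $u_t$. It is missing from $Y_t$ exactly when the coin is heads and $i\notin S$. By (8), this has probability at most $\delta$. Crowding is zero in type I, because $Y_t\subseteq\{q\}$. In type II it is at most $\varepsilon K=\varepsilon u_t$.

In a round of type III we have $Y_t=S$, so the expected service cost is at most $\mathbb E\,g_q(S)+r_q\le(\delta+\varepsilon)F$.

Thus every round has expected service cost at most $(\delta+\varepsilon)u_t$.

*(vi) Its movement cost.* For $t\ge2$, item $i$ can differ between $Y_{t-1}$ and $Y_t$ only in one of two cases:

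- the coin is tails, $i\in W\setminus S$, and the policy switched $i$ in round $t-1$;
- $i\ne q$, and the policy switched $q$ in round $t-1$.

The event that the coin is tails and $i\in W\setminus S$ has probability at most $\delta$. Allowing one more switch in round 1, the expected number of switches of $i$ is at most $1+\delta n_i+n_q\mathbf 1[i\ne q]$. By the last remark in (i), the expected movement cost is at most
$$D+\delta M+\frac{n_q}2\sum_{k\ne q}D_k\;=\;D+\delta M+\varepsilon\,\frac{n_qD_q}2\;\le\;D+(\delta+\varepsilon)M .$$

*(vii) Comparison.* The stream does not depend on $S$ or on the coin, so OPT is at most the competitor's expected cost:
$$\mathrm{OPT}\le(\delta+\varepsilon)(L+M)+D .$$
Combining this with (9),
$$\mathrm{cost}-R\cdot\mathrm{OPT}\ \ge\ \big(1-\varepsilon-R(\delta+\varepsilon)\big)(L+M)-\big(R+\tfrac12\big)D .$$
The coefficient of $L+M$ is positive and $L\ge\varepsilon FT$. So the difference tends to infinity with $T$. □

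## D Proofs of the index values

### D.1 Theorem 4(a)–(c): explicit blame rules

*A common lower bound.* Choose $q$ with $g_q\not\equiv0$, and an inclusion-minimal $W$ with $g_q(W)>0$. Its size $s$ is at least 2. Let $\mu$ put mass $2/(2s+1)$ on each set $W\setminus\{i\}$ with $i\in W$, and mass $1/(2s+1)$ on $W$. By minimality, both terms in (2) equal $1/(2s+1)$. Lemma 1 gives
$$\Gamma(g)\ge2s+1\ge5.\tag{10}$$

*A common upper bound.* Fix any $(q,W)$ with $F=g_q(W)>0$. Suppose that $b\ge0$ satisfies
$$b(W)\le\Delta F\qquad\text{and}\qquad g_q(S)+b(W\setminus S)\ge F\quad\text{for all }S\subseteq W.\tag{11}$$
Then (1) holds with $R=2\Delta+1$.

*(a)* Choose a nonnegative additive function $a\le f_q$ with $a(W\setminus\{q\})=F$. Set $b_q=F$, and $b_k=a_k$ for $k\in W\setminus\{q\}$. Then $b(W)=2F$. If $q\notin S$, then $b(W\setminus S)\ge b_q=F$. If $q\in S$, then
$$g_q(S)+b(W\setminus S)\ge a(S\setminus\{q\})+a(W\setminus S)=F .$$
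So (11) holds with $\Delta=2$, and (10) gives equality.

*(b)* Let $b_i$ be the sum of $w_{q,A}$ over the sets $A\subseteq W$ that contain both $q$ and $i$. Then $b(W)\le hF$. Each set $A$ contributing to $F$ either lies in $S$ or meets $W\setminus S$. So (11) holds with $\Delta=h$. If all nonzero weights are on sets of size $h$, then $s=h$ in (10).

*(c)* Set $b_i=F$ for every $i\in W$. Then (11) holds with $\Delta=N$. The lower bound is (10). The two ends are attained by (b) with $h=2$ and $h=N$. □

### D.2 Theorem 4(d): subadditive crowding

*Upper bound.* Write $\Gamma=\Gamma(g)\ge5$, and take $q,W,F,\mu$ as in (8). Draw $S_1,S_2,\dots$ independently from $\mu$. Let $Z_j=S_j$ if $q\in S_j$, and $Z_j=\emptyset$ otherwise. Then $f_q(Z_j\setminus\{q\})=g_q(S_j)$. By a union bound, every $i\in W$ satisfies
$$\Pr[i\notin Z_j]\le p:=4/\Gamma\le4/5 .$$

Let $\tau$ be the first $j$ with $Z_1\cup\dots\cup Z_j=W$. Then
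$$\mathbb E\tau=\sum_{j\ge0}\Pr[\tau>j]\le\sum_{j\ge0}\min\{1,Np^j\}\le\Big\lceil\frac{\ln N}{\ln(1/p)}\Big\rceil+\frac1{1-p}\le\frac{\ln N}{\ln(\Gamma/4)}+6 .$$
Subadditivity gives $F\le\sum_{j\le\tau}g_q(S_j)$. The event $\{\tau\ge j\}$ is independent of $S_j$, so taking expectations gives $F\le\mathbb E\tau\cdot F/\Gamma$. Hence $\Gamma\le\mathbb E\tau$, and
$$(\Gamma-6)\ln(\Gamma/4)\le\ln N .$$
For fixed $\varepsilon>0$, any $\Gamma\ge(1+\varepsilon)\ln N/\ln\ln N$ makes the left side at least $(1+\varepsilon-o(1))\ln N$. This is impossible for large $N$.

*Lower bound.* Let $m$ be the largest integer with $1+(em)^m\le N$. Then $m=(1+o(1))\ln N/\ln\ln N$, and we may assume $m\ge2$. Let $W$ consist of an item $q$ and one item for each $m$-element subset $A$ of $[m^2]$. There is room for these, since $\binom{m^2}{m}\le(em)^m$.

For $j\in[m^2]$, let $U_j=\{A:j\notin A\}$. Define $f_q(U)$ as the least number of sets $U_j$ needed to cover $U\cap W$, and set $g_k\equiv0$ for $k\ne q$. This system is monotone and subadditive.

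A family $\{U_j:j\in J\}$ covers $W\setminus\{q\}$ exactly when no $m$-element set contains $J$, that is, when $|J|\ge m+1$. So $g_q(W)=m+1$.

Let $S=U_j\cup\{q\}$ with $j$ uniform. Then $g_q(S)=1$, and each item of $W$ is omitted with probability at most $1/m$. Hence
$$\delta(q,W)\le\max\Big\{\frac1{m+1},\frac1{2m}\Big\}=\frac1{m+1},$$
and $\Gamma(g)\ge m+1$. □

### D.3 Corollary 5: fixed-score heads

*Proof.* A head containing $q$ errs on an input of class $q$ exactly when it contains a class that outranks $q$ on that input. So $g_q$ is nondecreasing and $g_q(\{q\})=0$.

Fix $W\ni q$. For $k\in W\setminus\{q\}$, let $E_k$ be the event that the head on $W$ predicts $k$ on an input of class $q$. Put $a_k=\ell\Pr[E_k]$, and $a_k=0$ for $k\notin W$. The events $E_k$ partition the error event, so $a(W\setminus\{q\})=g_q(W)$.

On $E_k$, class $k$ outranks $q$, so every head containing both classes errs. Since the events are disjoint, $a(U)\le f_q(U)$ for every $U$. Thus $g$ is fractionally subadditive, and the stated rule is the one in D.1(a). For pairwise crowding, take $a_k=\varphi_{qk}$. Theorems 2, 3 and 4(a) complete the proof. □

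## E Proof of the square-root law

*Proof of Theorem 6(a).* Let $\lambda=\sqrt{R(1+\kappa)}\ge1$ and $\theta_i=\min\{D_i,\lambda C_i\}$. Start meter $i$ at $D_i-\theta_i$. Then $C_i\le\theta_i\le\lambda C_i$, and
$$D_i/\theta_i\le\eta:=\max\{1,(1+\kappa)/\lambda\}.$$
Let $Q_i$ be the number of queries to $i$. The optimum either promotes $i$ or rents it throughout, so $P_i^*\ge\min\{r_iQ_i,C_i\}$. We claim that
$$P_i\le2B_i+(\lambda+1)P_i^* .\tag{12}$$

If $i$ never joins $V$, then $P_i=r_iQ_i\le\theta_i\le\lambda C_i$. Hence $P_i\le\lambda\min\{r_iQ_i,C_i\}\le\lambda P_i^*$.

Otherwise $r_iQ_i\ge\theta_i\ge C_i$, so $P_i^*\ge C_i$. Suppose $i$ leaves $V$ exactly $n$ times. Then $B_i\ge nD_i$, its virtual rent is at most $\theta_i+nD_i$, and its virtual movement cost is at most $C_i+nD_i$. So $P_i\le2B_i+(\lambda+1)C_i$, which proves (12).

Combining (3), (12), (4) and Lemma 8 gives
$$\mathrm{cost}\le R\,G^*+(R\eta+\lambda+1)\sum_iP_i^* .$$
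Since $R\eta=\max\{R,\lambda\}$, this is at most $(R+1+2\lambda)\,\mathrm{OPT}$. □

*Proof of Theorem 6(b).* We use PRB's two-stage flood, with lengths adapted to the demotion price. Let $\varphi=g_v(\{v,k\})$ and $n=\lceil\sqrt\kappa\rceil$. The first stream consists of $n$ queries to $k$, and it has $\mathrm{OPT}=1$. Let $E$ be the event that the policy holds $k$ in at least one of these rounds.

If $\Pr[E]\le1/2$, the expected cost on this stream is at least $n/2\ge\sqrt\kappa/2$.

Otherwise, append $\lceil\kappa/\min\{1,\varphi\}\rceil$ queries to $v$. The probability of $E$ is unchanged. On $E$, the policy either demotes $k$ at some time and pays $\kappa$, or holds $k$ throughout the second stage. In the latter case each query to $v$ costs at least $\min\{1,\varphi\}$, for a total of at least $\kappa$. So the expected cost is at least $\kappa/2$.

A schedule that rents $k$ and promotes only $v$ pays $n+1\le\sqrt\kappa+2$. The ratio is therefore at least
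$$\frac{\kappa}{2(\sqrt\kappa+2)}\ge\frac{\sqrt\kappa}2-1 .$$
Both streams are fixed independently of the policy's coins.

For the last assertion of the theorem, a nonzero fractionally subadditive system is subadditive, so it has a pair with $g_v(\{v,k\})>0$. Apply part (a) with $R=5$, part (b), and the trivial lower bound of 1. □
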